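# Forecasting under Long Memory with Fixed Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A fractionally integrated series can be forecast without estimating its memory parameter $d$: Hassler and Pohle (2019) take a difference of order $1/2$ and fit an autoregression. We determine how far this approach can be improved when the short memory component is invertible and sufficiently smooth.

With known mean and optimal coefficients, $p$ lags of each of $k$ fractional differences, whose orders are distinct modulo one, leave an excess mean squared error $O(p^{1-2k})$. We obtain the limiting constant for every $d$ and every fixed horizon. One step ahead and in the worst case over $d\in[0,1]$, the half difference asymptotically loses $1/(4p)$ innovation variances. No single linear filter chosen independently of $p$ improves on this constant. Pooling the half difference with the undifferenced series lowers the loss to $27/(4096p^3)$, and no pair of fixed fractional differences does better.

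With unknown mean, estimated coefficients and iid sub-Gaussian innovations, this pair has an average one-step out-of-sample excess error $O(T^{-3/4}\log^{3/2}T)$ over $T$ observations, uniformly in $d\in[0,1]$. If the short memory component is ARMA, about $\log T$ preassigned orders achieve $O(T^{-1}\log^5T)$.

## 1 Introduction

Fractional integration [FI] of order $d$ describes the persistence of series such as inflation and realized volatility, but $d$ is hard to estimate. Hassler and Pohle (2019) propose to fix it at $0.5$ and to let an autoregression absorb the resulting error. In their experiments this FI(0.5) method usually beats a long autoregression [LAR] on the unfiltered data, by a margin that tends to grow with the horizon. They leave two directions open: other fixed values of $d$, and combinations of several FI specifications. We ask how much can be gained in each direction.

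The approximation error of a single autoregression is well understood. Ray (1993) studied LARs for fractional noise. The partial autocorrelations found by Hosking (1981) imply that $p$ lags leave a relative one-step excess error of about $d^2/p$ in the stationary case. Inoue (2000, 2002) proved this law for broad classes of long memory processes; see Chigansky and Kleptsyna (2025) for fractional Gaussian noise. Godet (2007) gives rates at longer horizons, and Poskitt (2007) treats estimated autoregressions.

Faster rates are known outside the class of fixed filters. Song (2026) shows that, for given $d\in(0,1/2)$, the best predictor with $r$ exponential modes has excess error $e^{-\Theta(\sqrt r)}$, where the decay rates of the modes are tuned to $r$. Chan, Huang and Ing (2013) analyze the prediction error when $d$ is estimated in a correctly specified parametric model. We know of no lower bound that covers all fixed filters, and of no exact error law for more than one filter.

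Our first contribution is such a law. For $k$ fractional differences with $p$ lags each, the smallest excess error at horizon $h$, multiplied by $p^{2k-1}$, converges to
$$\kappa_k\,(\psi_0+\dots+\psi_{h-1})^2\,\delta_1^2\cdots\delta_k^2 .$$
Here $\kappa_k$ is explicit, the $\psi_j$ are the impulse responses, and $\delta_i$ measures by how much the $i$th order misses $d$. Each additional filter thus gains two powers of $p$, and the specification errors multiply. We assume a known mean, orders that are distinct modulo one, and a smooth invertible short memory component. Stationarity is not required.

The second contribution concerns the best choice of filters for one-step forecasts. For $d\ge0$, every linear filter that does not depend on $p$ is asymptotically matched or beaten by one fractional difference. It follows that FI(0.5) is minimax among single filters over $d\in[0,1]$, although LAR is minimax too. Among $k$ fractional differences, equally spaced orders are minimax. For $k=2$ this amounts to pooling FI(0.5) with LAR.

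Third, under iid sub-Gaussian innovations we bound the out-of-sample error of a feasible pooled forecast, which is a linear regression and involves no estimate of $d$.

Section 2 sets up the model and the error criterion. Sections 3, 4 and 5 present the three contributions in turn, and Section 6 concludes. All proofs are in the Appendix.

## 2 Modeling the forecast error

For a real power series $g(z)=\sum_{j\ge0}g_jz^j$ we write
$$\|g\|^2=\sum_{j\ge0}g_j^2,\qquad [g]_h=\sum_{j<h}g_jz^j,\qquad g_+(L)\,y_t=\sum_{j=0}^{t-1}g_jy_{t-j}.$$
Let $(1-z)^a=\sum_j\pi_j(a)z^j$ and $\Delta=1-L$. We work with the type II model used by Hassler and Pohle,
$$y_t=\mu+\Delta_+^{-d}x_t,\qquad t\ge1 .$$
The smoothness required of $x_t$ depends on the number $k$ of filters.

**Assumption 1** *Let $x_t=c(L)\varepsilon_t$, where $\{\varepsilon_t\}$ is white noise with variance $\sigma^2>0$, $c_0=1$, $c(z)\ne0$ for $|z|\le1$, and $\sum_j j^{k-1/2}|c_j|<\infty$.*

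Causal and invertible ARMA processes satisfy this for every $k$. The impulse responses are the coefficients of $\Psi(z)=(1-z)^{-d}c(z)=\sum_j\psi_jz^j$. Until Section 5 the mean is known, and we set $\mu=0$.

A power series $A$ with $A(0)=1$ defines forecasts at time $t$ by setting $A_+(L)y_{t+1},\dots,A_+(L)y_{t+h}$ to zero and solving recursively. The $h$-step error is $G_+(L)x_{t+h}$ with $G=[1/A]_h\,A\,(1-z)^{-d}$. The spectral density of $x_t$ is bounded and bounded away from zero. Hence the mean squared error [MSE] converges to $\sigma^2\|cG\|^2\le\infty$ as $t\to\infty$. Since $[1/A]_hA=1+O(z^h)$, this limit equals
$$\sigma^2\sum_{j<h}\psi_j^2+\sigma^2E_h(A),\qquad E_h(A):=\big\|[1/A]_hA\Psi-[\Psi]_h\big\|^2 .$$
The first term is the limiting MSE of the true model. We call $E_h(A)$ the excess error. In particular, $E_1(A)=\|A\Psi-1\|^2$.

Given filters $f_1,\dots,f_k$ with $f_i(0)=1$, the forecasts with $p$ lags correspond to
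$$\mathcal A_p=\Big\{A=\sum_{i=1}^kP_if_i:\ P_i\text{ polynomials of degree at most }p,\ A(0)=1\Big\}.$$
For $k=1$, the filter $(1-z)^{1/2}$ gives FI(0.5), and the filter $1$ gives LAR. For $k>1$, the class contains all combinations of the individual one-step forecasts with weights summing to one. We study
$$e_{p,h}=\inf_{A\in\mathcal A_p}E_h(A),$$
the excess error that no choice of coefficients can remove.

## 3 Pooling fractional filters

Let $f_i=(1-z)^{d_i}$ with fixed orders $d_1,\dots,d_k$. Define
$$\delta_i=\min\{d_i-d+j:\ j=0,1,2,\dots,\ \ d_i-d+j>-1/2\}.$$
The integer $j$ reflects that an autoregression can supply missing unit roots. Let $|x|_{\mathbb Z}$ denote the distance from $x$ to the nearest integer. Then $|\delta_i|\ge|d-d_i|_{\mathbb Z}$, with equality if $d_i-d\le1/2$.

**Proposition 1** *Let Assumption 1 hold, fix $h\ge1$, and suppose that no two of $d_1,\dots,d_k$ differ by an integer. As $p\to\infty$, uniformly for $d$ in bounded sets,*
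$$p^{2k-1}e_{p,h}\ \to\ \kappa_k\Big(\sum_{j=0}^{h-1}\psi_j\Big)^2\prod_{i=1}^k\delta_i^2,\qquad \kappa_k=\frac{2\,(2-1/k)^{2k}}{\binom{2k}{k}} .$$

PROOF See Appendix.

The first two constants are $\kappa_1=1$ and $\kappa_2=27/16$. The case $k=h=1$, $d_1=0$, $|d|<1/2$ is the known law $d^2/p$. For $d\in[0,1]$ and $h=1$ we obtain the following leading terms.

| Method | Excess error | Worst case |
|---|---|---|
| FI(1) | $(1-d)^2/p$ | $1/p$ |
| LAR | $\min(d,1-d)^2/p$ | $1/(4p)$ |
| FI(0.5) | $(d-\frac12)^2/p$ | $1/(4p)$ |
| LAR and FI(0.5) pooled | $\frac{27}{16}\min(d,1-d)^2(d-\frac12)^2/p^3$ | $27/(4096p^3)$ |

FI(0.5) has a smaller constant than LAR exactly when $1/4<d<3/4$. Both values in the forecasting simulations of Hassler and Pohle, $0.4$ and $0.7$, lie in this range. Relative to the MSE of the true model, the horizon enters through the factor $(\sum_{j<h}\psi_j)^2/\sum_{j<h}\psi_j^2$. For $d>0$ it diverges with $h$, in line with the widening gaps they report.

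The pooled method regresses $y_t$ on $p$ lags of $y_t$, on $p$ lags of $\Delta_+^{1/2}y_t$, and on $y_t-\Delta_+^{1/2}y_t$, which involves past values only. More generally, the orders $d_i=(i-1)/k$ yield an autoregression in the fractional lag operator $1-\Delta^{1/k}$ of Johansen (2008).

The proof turns the forecasting problem into one of Müntz approximation with weight $e^{-s}$ on the half-line. Density questions for such weights were studied by Fuchs (1946) and Horváth (2010), and the use of Mellin transforms and Blaschke products is classical in this area. On $[0,1]$ without a weight, the distance is given by an exact product formula; see Borwein and Erdélyi (1995). We show that the same product governs our problem, up to a factor that is asymptotically independent of the orders. A theorem of Vanlessen (2007) then identifies this factor.

## 4 Choosing the filters

One might hope to beat $1/(4p)$ with a better single filter, such as a tempered difference, a logarithmic filter or a fixed average of fractional differences. The next result rules this out, with no regularity condition on the filter.

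**Proposition 2** *Let $k=1$, and let $f$ be any real power series with $f(0)=1$ that does not depend on $p$. There is a number $d_0\in(-1/2,1/2]$, depending only on $f$, such that for every $d$ and every $c$ satisfying Assumption 1,*
$$\limsup_{p\to\infty}\ p\,e_{p,1}\ \ge\ |d-d_0|_{\mathbb Z}^2 .$$
*For every $d\ge0$, the filter $(1-z)^{d_0}$ attains the right-hand side as a limit.*

PROOF See Appendix.

At $d=d_0+1/2\in[0,1]$ the bound equals $1/4$. So the worst-case constant of FI(0.5) cannot be improved by any single fixed filter. For several fractional filters, the best worst-case constant is as follows.

**Proposition 3** *Under the conditions of Proposition 1,*
$$\lim_{p\to\infty}p^{2k-1}\sup_{d\in[0,1]}e_{p,1}\ \ge\ \kappa_k\prod_{j=1}^k\Big|\frac{2j-1}{2k}\Big|_{\mathbb Z}^2 .$$
*Equality holds for $d_i=1/2-(i-1)/k$, and it requires orders that are equally spaced modulo one.*

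PROOF See Appendix.

For $k=1,2,3$ the bound is $1/4$, $27/4096$ and approximately $4.1\times10^{-4}$. For $k=2$ the stated orders are $1/2$ and $0$.

## 5 Estimating the coefficients

We now let $\mu$ and all coefficients be unknown, and evaluate one-step forecasts from an expanding window. Take $d_i=(i-1)/k$ and $p\ge1$. The differences of elements of $\mathcal A_p$ form a space $\mathcal W$ of dimension $N=k(p+1)-1$. Its elements have finite norm and zero constant term. Gauss's summation formula gives
$$\big\langle(1-z)^a,(1-z)^b\big\rangle=\frac{\Gamma(1+a+b)}{\Gamma(1+a)\Gamma(1+b)},\qquad a,b>-1/2, \tag{1}$$
so an orthonormal basis $w^{(1)},\dots,w^{(N)}$ of $\mathcal W$ can be computed without data.

Let $X_t\in\mathbb R^{2N}$ collect the variables $w_+^{(l)}(L)y_t$ and $w_+^{(l)}(L)1$, all known at time $t-1$. The second group accounts for the mean, like the filtered constant used by Hassler and Pohle. We apply the ridge forecast of Vovk (2001) and Azoury and Warmuth (2001):
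$$\widehat y_t=y_{t-1}+X_t'\Big(I+\sum_{j=2}^tX_jX_j'\Big)^{-1}\sum_{j=2}^{t-1}X_j\,\Delta y_j,\qquad t=2,\dots,T .$$
Online regression on preassigned filters has also been used for linear dynamical systems, by Hazan, Singh and Zhang (2017). Our criterion is
$$\mathcal R_T=\sup_{d\in[0,1]}\Big\{\frac1{T-1}\sum_{t=2}^T\mathrm E\,(y_t-\widehat y_t)^2-\sigma^2\Big\}.$$

**Proposition 4** *Fix $\mu$ and $c$, and let $\{\varepsilon_t\}$ be iid and sub-Gaussian with mean zero.*

*(a) If $k$ is fixed, Assumption 1 holds and $p=\lceil(T/\log^2T)^{1/(2k)}\rceil$, then $\mathcal R_T=O\big((T^{-1}\log^2T)^{1-1/(2k)}\big)$.*

*(b) If $\{x_t\}$ is a causal and invertible ARMA process, $k=\lceil\log T\rceil$ and $p=\lceil\log^2T\rceil$, then $\mathcal R_T=O(T^{-1}\log^5T)$.*

PROOF See Appendix.

Hassler and Pohle allow at most $12\lfloor(T/100)^{1/4}\rfloor$ lags. At that length, Proposition 1 leaves FI(0.5) with an excess error of order $T^{-1/4}$ for every $d\in[0,1]$ other than $1/2$, even with optimal coefficients. By part (a), pooling it with LAR achieves $O(T^{-3/4}\log^{3/2}T)$ with estimated coefficients and asymptotically fewer lags. Part (b) comes within a logarithmic factor of the parametric rate $1/T$ without knowledge of the ARMA orders.

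## 6 Concluding remarks

Under our assumptions, the two directions left open by Hassler and Pohle have very different outcomes. Replacing the half difference by another fixed filter cannot lower the worst-case one-step constant $1/4$. Adding a second fractional difference changes the rate from $p^{-1}$ to $p^{-3}$, and an optimal partner for FI(0.5) is its main competitor, the long autoregression.

The lower bounds concern the limiting MSE of forecasts with fixed coefficients. They do not cover coefficients re-estimated on the series being forecast, or filters that change with $p$. For $k\ge2$ they cover fractional differences only. We do not claim that the rates in Proposition 4 are sharp. Finally, the pooled regressors become strongly collinear as $k$ and $p$ grow, and their performance in short samples remains to be examined.

## Appendix

Write $\|g\|_1=\sum_j|g_j|$, so that $\|fg\|\le\|f\|_1\|g\|$. By the weighted form of Wiener's lemma, $1/c$ satisfies the summability condition of Assumption 1 as well. Proposition 1 rests on the following lemma.

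**Lemma** *Fix $k\ge1$ and $K\ge1$. Let $\delta_1,\dots,\delta_k\in(-1/2,K]$, no two differing by an integer, and put $\Lambda=\{\delta_i+j:1\le i\le k,\ 0\le j<n\}$. Let $D$ be the squared distance from $1$ to the span of $\{(1-z)^a:a\in\Lambda\}$. As $n\to\infty$, uniformly in $\delta_1,\dots,\delta_k$,*
$$D=(\kappa_k+o(1))\;n\prod_{i=1}^k\Big(\frac{\delta_i}{\delta_i+n}\Big)^2 .$$

PROOF If some $\delta_i=0$, both sides vanish, so we exclude this case. By (1), the map $(1-z)^a\mapsto s^a/\Gamma(1+a)$ is an isometry into $L^2((0,\infty),e^{-s}ds)$. Hence $D>0$ is also the squared distance from $1$ to the span of $\{s^a:a\in\Lambda\}$ in that space. Put
$$B(u)=\prod_{a\in\Lambda}\frac{a+1/2-u}{a+1/2+u},\qquad\text{so that}\qquad B(1/2)=\prod_{i=1}^k\frac{\delta_i}{\delta_i+n}.$$
We must show that $R:=D/B(1/2)^2\sim\kappa_kn$. Step 1 does this for one choice of the $\delta_i$. Steps 2 to 4 show that the choice does not matter.

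Step 1) Let $\delta_i=i/k$, so that $\Lambda=\{j/k:1\le j\le kn\}$. Let $\mathsf p_j$ be the orthonormal polynomials for the weight $w(x)=x^{\alpha}e^{-x^k}$ on $(0,\infty)$, with $\alpha=k-1$, and put $\nu=kn+1$. Substituting $s=x^k$ gives
$$D=k\min_{\deg P<\nu,\ P(0)=1}\int_0^\infty P^2w\,dx=\frac{k}{\sum_{j<\nu}\mathsf p_j(0)^2}.$$
Let $\mathsf K_\nu(x,y)=\sqrt{w(x)w(y)}\sum_{j<\nu}\mathsf p_j(x)\mathsf p_j(y)$. Vanlessen (2007, Theorem 2.8(c) and Remarks 2.2 and 2.3 of the arXiv version) proves that, uniformly for $x,y$ in bounded subsets of $(0,\infty)$,
$$b_\nu\mathsf K_\nu(b_\nu x,b_\nu y)=\mathbb J_\alpha(x,y)+O\big((xy)^{\alpha/2}/\nu\big).$$
Here $\mathbb J_\alpha(x,y)=\frac14\int_0^1J_\alpha(\sqrt{xv})J_\alpha(\sqrt{yv})\,dv$ is the Bessel kernel, and
$$b_\nu=\beta_\nu\Big(\frac{2k-1}{4k\nu}\Big)^2,\qquad\beta_\nu^k=\frac{2\cdot4^k\,\nu}{k\binom{2k}k}.$$
Divide by $(xy)^{\alpha/2}$ and let $x,y\to0$. Since $J_\alpha(x)\sim(x/2)^\alpha/\Gamma(\alpha+1)$, we get
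$$b_\nu^k\sum_{j<\nu}\mathsf p_j(0)^2\to\frac1{4^k(k-1)!\,k!}.$$
Therefore $D\sim(k!)^2(4b_\nu)^k\sim\kappa_kn^{1-2k}(k!/k^k)^2$. As $\prod_i\delta_i=k!/k^k$, this is $R\sim\kappa_kn$.

Step 2) We pass to the dual problem. Let $\mathcal H$ consist of the functions
$$\varphi(u)=\int_0^\infty s^{u-1/2}g(s)e^{-s}ds,\qquad\operatorname{Re}u>0,$$
with $\|\varphi\|_{\mathcal H}^2:=\int_0^\infty|g|^2e^{-s}ds<\infty$. Hilbert space duality gives
$$D=\max\big\{|\varphi(1/2)|^2:\ \|\varphi\|_{\mathcal H}\le1,\ \varphi(a+1/2)=0\text{ for all }a\in\Lambda\big\}, \tag{2}$$
and the Cauchy–Schwarz inequality gives
$$|\varphi(u)|^2\le\Gamma(2\operatorname{Re}u)\,\|\varphi\|_{\mathcal H}^2 . \tag{3}$$
By Plancherel's theorem for the Mellin transform,
$$I(\varphi,\xi):=\frac1{2\pi}\int_{\mathbb R}|\varphi(\xi+iv)|^2dv=\int_0^\infty s^{2\xi}|g(s)|^2e^{-2s}ds .$$
Define $I(\varphi,0)$ as the limit for $\xi\downarrow0$. Expanding $e^s$ yields
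$$\|\varphi\|_{\mathcal H}^2=\sum_{m\ge0}\frac{I(\varphi,m/2)}{m!}. \tag{4}$$
Conversely, suppose that $\varphi$ is analytic in $\operatorname{Re}u>0$ and that $I(\varphi,\cdot)$ is bounded on each interval $(0,S]$. By the Paley–Wiener theorem for a strip, $\varphi$ is the transform of some $g$. It then belongs to $\mathcal H$ whenever the sum in (4) is finite.

Step 3) Consider two arbitrary sequences of systems $\Lambda$ and $\Lambda^*$ as in the lemma, with common $n\to\infty$. Starred symbols refer to $\Lambda^*$. We bound $M=B^*/B$.

Put $\eta=1/(20k)$. Call $u$ *regular* if $\operatorname{Re}u\ge1/4$ and its distance from all zeros of $B$ is at least $\eta$. Pair the zeros $b=\delta_i+j+1/2$ and $b^*=\delta_i^*+j+1/2$, both of which exceed $j$. Each pair contributes to $M$ the factor
$$1+\frac{2u(b^*-b)}{(b-u)(b^*+u)},\qquad\text{where }|b^*+u|\ge\max(|u|,b^*).$$
Let $u$ be regular. For $j\le2|u|$ the fraction is at most $2(K+1)/|b-u|$ in modulus. For each $i$ the points $b$ have unit spacing, so these bounds sum to $O(\log(2+|u|))$. For $j>2|u|$ the fraction is at most $4(K+1)|u|/j^2$, and these bounds sum to $O(1)$. Hence
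$$|M(u)|\le C(1+|u|)^\ell$$
at regular points, where $C$ and the integer $\ell$ depend only on $k$ and $K$.

Let $\varphi_n$ attain the maximum (2) for $\Lambda$. For fixed $\omega\ge1$ define
$$\varphi_n^*(u)=\Big(\frac\omega{\omega+u}\Big)^{\ell+1}M(u)\,\varphi_n(u).$$
The zeros of $B$ are simple and are zeros of $\varphi_n$. So $\varphi_n^*$ is analytic in $\operatorname{Re}u>0$ and vanishes on $\Lambda^*+1/2$. The multiplier of $\varphi_n$ is rational, vanishes at infinity and has modulus at most one on the imaginary axis. It follows that $I(\varphi_n^*,\cdot)$ is bounded on each $(0,S]$, and that
$$I(\varphi_n^*,0)\le I(\varphi_n,0)\le1. \tag{5}$$
At regular points we also have, with $C_\omega$ independent of $n$,
$$|\varphi_n^*(u)|\le C_\omega\frac{|\varphi_n(u)|}{1+|u|}. \tag{6}$$

Step 4) We show that the terms $m\ge1$ in (4) are negligible for $\varphi_n^*$.

First, $\varphi_n\to0$ locally uniformly. Indeed, the corresponding unit vectors $g_n$ are orthogonal to $s^{\delta_1+j}$ for $1\le j<n$. Every subsequence has a further subsequence along which $g_n$ converges weakly to some $g$, and $\delta_1\to\delta\ge-1/2$. Then $g$ is orthogonal to $s^{\delta+j}$ for all $j\ge1$. Completeness of the generalized Laguerre polynomials forces $g=0$. Thus $\varphi_n\to0$ pointwise, and (3) with Montel's theorem makes the convergence locally uniform.

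Now split the integrals in $\sum_{m\ge1}I(\varphi_n^*,m/2)/m!$ at $|v|=1$. Points with $|v|\ge1$ are regular. By (4) and (6), those with $|u|>S$ contribute at most $C_\omega^2/S^2$. Those with $|u|\le S$ contribute $o(1)$ by local uniform convergence. As $S$ is arbitrary, this part tends to zero.

For the part $|v|<1$, enclose the segment on $\operatorname{Re}u=m/2$ in a rectangle with horizontal sides at $v=\pm1$. Place its vertical sides on either side of $m/2$, at distances between $1/8$ and $1/4$, so that all boundary points are regular. This is possible because at most $k$ zeros of $B$ lie within $\eta$ of an interval of length $1/8$, and $2k\eta<1/8$.

By the maximum principle and (6), the contribution of each fixed $m$ tends to zero. On the rectangle, (3) gives $|\varphi_n|^2\le2\Gamma(m+1/2)\le2\,m!$. The contribution of $m$ is therefore $O(m^{-2})$, uniformly in $n$. By dominated convergence this part tends to zero as well.

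Together with (5), we obtain $\varphi_n^*\in\mathcal H$ and $\limsup\|\varphi_n^*\|_{\mathcal H}\le1$. Using $\varphi_n^*$ in (2) for $\Lambda^*$ gives
$$\liminf_{n\to\infty}\frac{R^*}{R}\ge\Big(\frac\omega{\omega+1/2}\Big)^{2\ell+2}.$$
Let $\omega\to\infty$, and then exchange $\Lambda$ and $\Lambda^*$. This shows $R^*/R\to1$. Take $\Lambda^*$ from Step 1. Since the sequence $\Lambda$ was arbitrary, $R\sim\kappa_kn$ holds uniformly. ∎

PROOF OF PROPOSITION 1 Put $\rho_p=p^{1/2-k}$ and $q=[\Psi]_h$. All remainders below are uniform for bounded $d$.

Step 1) The span of $\mathcal A_p$ has the basis $(1-z)^{d_i+j}$, $1\le i\le k$, $0\le j\le p$. A linear combination of distinct powers $(1-z)^a$ has finite norm exactly when all exponents present exceed $-1/2$. This follows from $\pi_j(a)\sim j^{-a-1}/\Gamma(-a)$ for $a\notin\{0,1,\dots\}$. So $A(1-z)^{-d}$, with $A\in\mathcal A_p$, has finite norm exactly when it lies in
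$$U_p=\operatorname{span}\{(1-z)^a:\ a=d_i-d+j>-1/2,\ 1\le i\le k,\ 0\le j\le p\}.$$
Note that $U_p+zU_p\subset U_{p+1}$. Let $r_p$ be the residual from projecting $1$ on $U_p$. The set of exponents of $U_p$ lies between two systems of the Lemma with $n=p+O(1)$. Hence
$$\|r_p\|^2=(\kappa_k+o(1))\,\rho_p^2\prod_i\delta_i^2 . \tag{7}$$

Step 2) We show that $r_p$ is concentrated at frequency zero. Since $z^j(1-r_{p-j})\in U_p$, its $j$th coefficient satisfies, for fixed $j$,
$$r_{p,j}=\langle z^j,r_p\rangle=\langle z^jr_{p-j},r_p\rangle=O(\rho_p^2). \tag{8}$$
The operator $(1-z)\,d/dz$ multiplies $(1-z)^a$ by $-a$ and annihilates constants. It therefore maps $r_p$ into $U_p$, and orthogonality gives
$$\sum_{j\ge0}r_{p,j}\big((j+1)r_{p,j+1}-jr_{p,j}\big)=0 .$$
Since $jr_{p,j}^2\to0$ as $j\to\infty$, expanding the square shows that this is equivalent to
$$\sum_{j\ge0}(j+1)(r_{p,j+1}-r_{p,j})^2=\|r_p\|^2 .$$
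With (8) it follows that $\|(1-z)r_p\|^2\le O(\rho_p^4)+\|r_p\|^2/J$ for every fixed $J$. Hence $\|(1-z)r_p\|=o(\rho_p)$. As $1-z$ divides $q-q(1)$,
$$\|qr_p-q(1)r_p\|=o(\rho_p). \tag{9}$$
Both $q-qr_p$ and $1-r_p$ belong to $U_{p+h}$. So (9) implies
$$\operatorname{dist}(q,U_{p+h})=|q(1)|\,\|r_{p+h}\|+o(\rho_p). \tag{10}$$

Step 3) For the lower bound, fix $\lambda\in(0,1)$ and put $m=\lceil\lambda p\rceil$. By Assumption 1, both $\|c-[c]_m\|_1$ and $\|1/c-[1/c]_m\|_1$ are $o(\rho_p)$.

It suffices to consider $A\in\mathcal A_p$ with $E_h(A)\le1$. Then $G=[1/A]_hA(1-z)^{-d}$ has bounded norm and lies in $U_{p+h}$. Thus $[c]_mG\in U_{p+h+m}$, and (10) gives, uniformly in $A$,
$$E_h(A)^{1/2}=\|cG-q\|\ge|q(1)|\,\|r_{p+h+m}\|-o(\rho_p).$$

Step 4) For the upper bound, write $r=r_{p-m}$ and take
$$A=[1/c]_m\,(1-z)^d\,\frac{1-r}{1-r(0)}\ \in\mathcal A_p . \tag{11}$$
By (8), $F=A\Psi$ satisfies $\|F-(1-r)\|=o(\rho_p)$, and its coefficients at lags $1,\dots,h-1$ are $o(\rho_p)$. Hence the coefficients of $[1/A]_h=[\Psi/F]_h$ differ from those of $q$ by $o(\rho_p)$. With (9),
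$$E_h(A)^{1/2}=\|qr\|+o(\rho_p)=|q(1)|\,\|r_{p-m}\|+o(\rho_p).$$
Insert (7) in both bounds, let $p\to\infty$, and then let $\lambda\to0$. ∎

PROOF OF PROPOSITION 2 If the limit superior is infinite for all $(d,c)$, any $d_0$ satisfies the inequality. Otherwise take any $(d,c)$ and any finite $C>\limsup p\,e_{p,1}$. We show that $C$ restricts the growth of $f$ near $z=1$.

Step 1) The real polynomials $P$ with $\|Pf\Psi\|<\infty$ form an ideal. It contains an element with $P(0)=1$, so it has a generator $Q$ with $Q(0)=1$. Put $H=Qf\Psi$ and
$$v_n=\min\{\|PH\|^2:\deg P\le n,\ P(0)=1\}=1+e_{n+\deg Q,\,1}.$$
Then $0\le v_n-1\le C/n$ for large $n$.

The minimizer $P_n$ is the prediction polynomial of order $n$ of the stationary process $H(L)\varepsilon_t$. Let $\alpha_n\in(-1,1)$ be its partial autocorrelations. The Durbin–Levinson recursion (Brockwell and Davis, 1991, Section 5.2) reads
$$P_n(z)=P_{n-1}(z)-\alpha_nz^nP_{n-1}(1/z),\qquad v_n=v_{n-1}(1-\alpha_n^2).$$
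Since $v_n\to1$, we have $\sum_{j>n}\alpha_j^2\le\log v_n\le C/n$ for large $n$. Therefore
$$\sum_{j\le n}j\alpha_j^2\le\sum_{i=0}^{n-1}\sum_{j>i}\alpha_j^2\le C\log n+O(1).$$
By the Cauchy–Schwarz inequality, $\sum_{j\le n}|\alpha_j|\le(\sqrt C+o(1))\log n$.

Step 2) Prediction polynomials have no zeros in $|z|\le1$. By the maximum principle, $|z^nP_{n-1}(1/z)|\le|P_{n-1}(z)|$ there. Using $\sum_j\alpha_j^2<\infty$, we get, uniformly in $x\in(0,1)$,
$$|\log P_n(x)|\le-\sum_{j\le n}\log(1-|\alpha_j|)\le(\sqrt C+o(1))\log n .$$
At $z_n=1-(\log n)/n$, the Cauchy–Schwarz inequality gives
$$|P_n(z_n)H(z_n)-1|^2\le\frac{v_n-1}{1-z_n^2}\to0 .$$
Hence $|\log H(z_n)|\le(\sqrt C+o(1))\log n$.

Step 3) The identity $f=H(1-z)^d/(Qc)$ continues $f$ meromorphically to the unit disc. By uniqueness, the continuation does not depend on $(d,c)$. Neither does
$$\gamma=\limsup_{n\to\infty}\frac{\log|f(z_n)|}{\log(1-z_n)} .$$
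Let $m\ge0$ be the multiplicity of $1$ as a root of $Q$. Since $c(1)\ne0$ and $\log(1-z_n)\sim-\log n$, Step 2 gives $|\gamma-d+m|\le\sqrt C$. Choose $d_0\in(-1/2,1/2]$ congruent to $\gamma$ modulo one. Then $|d-d_0|_{\mathbb Z}^2\le C$, which proves the inequality.

For $d\ge0$ we have $d_0-d\le1/2$, so attainment follows from Proposition 1. ∎

PROOF OF PROPOSITION 3 By the uniformity in Proposition 1, the limit equals
$$\kappa_k\sup_{d\in[0,1]}\prod_i\delta_i^2\ \ge\ \kappa_k\max_{d\in[0,1]}\prod_i|d-d_i|_{\mathbb Z}^2,$$
with equality if all $d_i\le1/2$.

We use Theorem 1 of Hardin, Kendall and Saff (2013). Let $g:[0,\pi]\to[0,\infty]$ be non-increasing and strictly convex on $(0,\pi]$, with $g(0)=g(0+)$. For $k$ points on the unit circle, form the sum of $g$ over their geodesic distances to a variable point. The theorem states that the minimum of this sum is largest exactly for equally spaced configurations.

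With $g(\theta)=-\log(\theta/2\pi)$, it shows that the maximum above is smallest exactly for orders equally spaced modulo one. For such orders, $\sum_i\log|d-d_i|_{\mathbb Z}$ is concave between neighboring orders and symmetric about their midpoint. It is therefore largest at the midpoint, where the distances are $|(2j-1)/(2k)|_{\mathbb Z}$, $j=1,\dots,k$. ∎

PROOF OF PROPOSITION 4 We first compare $\widehat y_t$ with a fixed filter, and then choose that filter.

Step 1) For arbitrary data and every $\theta\in\mathbb R^{2N}$, the ridge forecast satisfies (Vovk, 2001, Theorem 1)
$$\sum_{t=2}^T(y_t-\widehat y_t)^2\le\sum_{t=2}^T(\Delta y_t-\theta'X_t)^2+|\theta|^2+\max_{2\le t\le T}(\Delta y_t)^2\,\log\det\Big(I+\sum_{t=2}^TX_tX_t'\Big). \tag{12}$$
In this step, constants do not depend on $k$, $p$, $T$ or $d\in[0,1]$.

Let $A\in\mathcal A_p$ with $E_1(A)\le1$. Since $1-z\in\mathcal A_p$, we have $w=1-z-A\in\mathcal W$. Let $\theta_w$ be its coordinate vector and put $\theta=(\theta_w,-\mu\theta_w)$. From $A=(A\Psi)(1-z)^d/c$ and $\|(1-z)^d\|_1\le2$ we get $|\theta|^2=(1+\mu^2)\|w\|^2\le C$.

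With $G=A(1-z)^{-d}$ and $t\ge2$,
$$\Delta y_t-\theta'X_t=A_+(L)(y_t-\mu)=G_+(L)x_t .$$
Its second moment is $\sigma^2(1+\|c[G]_t-1\|^2)$, and
$$\|c[G]_t-1\|\le\|c\|_1\Big(\|1/c\|_1\,E_1(A)^{1/2}+\|1/c-[1/c]_t\|\Big).$$
The squares of $\|1/c-[1/c]_t\|$ are summable over $t$. So the first two terms on the right of (12) have expectation at most $(T-1)\sigma^2+C(TE_1(A)+1)$.

For the last term, Bessel's inequality gives $|X_t|^2\le\sum_{j<t}(y_j^2+1)$. Hence
$$\log\det\Big(I+\sum_tX_tX_t'\Big)\le2N\log\Big(e+T\sum_{j\le T}(y_j^2+1)\Big).$$
We have $\mathrm E\,y_j^2\le Cj$, and $\log^2(e+x)$ is concave for $x\ge0$. The right-hand side therefore has second moment $O(N^2\log^2T)$.

For $t\ge2$, the variable $\Delta y_t=\Delta_+^{1-d}x_t$ is linear in the innovations, with absolute coefficient sum at most $2\|c\|_1$. These variables are thus uniformly sub-Gaussian, and $\mathrm E\max_t(\Delta y_t)^4=O(\log^2T)$. The Cauchy–Schwarz inequality now yields
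$$\frac1{T-1}\sum_{t=2}^T\mathrm E\,(y_t-\widehat y_t)^2-\sigma^2\le C\Big(E_1(A)+\frac{kp\log^2T}T\Big). \tag{13}$$
For fixed $k$, Proposition 1 provides $A$ with $E_1(A)=O(p^{1-2k})$ uniformly in $d$. This proves (a).

Step 2) For (b) we need a bound that allows $k$ to grow. Define $U_1$ and $r_1$ as in the proof of Proposition 1. We claim that
$$\|r_1\|^2\le6\cdot3^{-k}\qquad\text{for all }d\in[0,1]. \tag{14}$$
Put $\tau=\lceil kd\rceil-kd\in[0,1)$. The exponents of $U_1$ include $(\tau+j)/k$ for $0\le j<k$. If $\tau=0$, then $r_1=0$. Otherwise define, for $\zeta<1$,
$$V(\zeta)=1-(1-\zeta)^\tau\sum_{j<k}\pi_j(-\tau)\zeta^j .$$
Then $V(0)=0$ and $V'(\zeta)=k\pi_k(-\tau)\zeta^{k-1}(1-\zeta)^{\tau-1}$. Hence
$$\frac{V(\zeta)}{\zeta^k}=k\pi_k(-\tau)\int_0^1v^{k-1}(1-\zeta v)^{\tau-1}dv .$$
This ratio is positive and increasing in $\zeta$, and it tends to $1$ as $\zeta\uparrow1$. So $|V(\zeta)|\le|\zeta|^k$.

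The function $1-V(1-s^{1/k})$ is a linear combination of $s^{(\tau+j)/k}$, $0\le j<k$. By the isometry used in the Lemma,
$$\|r_1\|^2\le\int_0^\infty(1-s^{1/k})^{2k}e^{-s}ds\le6\int_0^1(1-s^{1/k})^{2k}ds=6\binom{3k}k^{-1}.$$
In the second inequality we substituted $1/s$ for $s$ on $(1,\infty)$ and used $s^{-4}e^{-1/s}<5$. Since $\binom{3k}k\ge3^k$, this proves (14).

Step 3) Take $A$ as in (11), with $r=r_1$ and $m=p$. As $[1/c]_p$ has degree at most $p-1$, we have $A\in\mathcal A_p$. For large $k$,
$$E_1(A)\le C\big(3^{-k}+\|1/c-[1/c]_p\|_1^2\big).$$
The coefficients of $1/c$ decay geometrically in the ARMA case. With $k=\lceil\log T\rceil$ and $p=\lceil\log^2T\rceil$, this gives $E_1(A)=O(1/T)$. Now (b) follows from (13). ∎
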